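# SLOW DIRECTIONS OF CONVERGENCE IN CLUSTERING ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Romo's rate for the sample variation in the $k$-centroids problem depends on a remainder governed by the error of the sample centroid. We study how slowly this error can decrease, and in how many of its $kd$ directions. The loss is $\|x\|^p$, $1\le p\le2$, on $\mathbb R^d$, $d\ge2$. The law has a finite $p$-th moment, a unique $k$-centroid, and a density bounded near the centers.

If the support of a limit law at a rate slower than $n^{-1/2}$ contains a $C^1$ manifold of codimension $r$, then $k\le2\binom rd$. Conversely, we construct compactly supported laws whose slow limit fills a whole subspace. Its codimension is $d+1$ for $3\le k\le d+1$, which is optimal, and at most $d+\lceil11\log k\rceil$ for $k\le e^{d/11}$. These densities may be unbounded away from the centers. With continuous densities we obtain codimension $d+O(\log^2k)$ when $d\ge C\log k$. We also show that the general bound $o_P(n^{-1/2})$ on the remainder cannot be improved over all compactly supported densities with a unique $k$-centroid.

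**Key words:** Clustering analysis; $k$-centroids; singular second order differential; rates of convergence; acute sets.

## 1 INTRODUCTION

The $k$-centroids method divides a sample in $\mathbb R^d$ into $k$ groups by choosing centers $a=(a_1,\dots,a_k)\in\mathbb R^{kd}$ that minimize the average of
$$f(x,a)=\min_{1\le j\le k}\phi(x-a_j),\qquad \phi(x)=\|x\|^p .$$
Throughout, $k\ge2$, $d\ge2$ and $1\le p\le2$. The case $p=2$ gives $k$-means and $p=1$ gives $k$-medians.

Let $P$ be an absolutely continuous law with a finite moment of order $p$, and let $P_n$ be the empirical measure of $n$ independent observations. Write
$$\Phi(a)=Pf(\cdot,a),\qquad V=\min_a\Phi(a),\qquad V_n=\min_aP_nf(\cdot,a).$$
A minimizer $\alpha$ of $\Phi$ is a *$k$-centroid*. It has $k$ distinct centers, whose closed Voronoi cells $A_1,\dots,A_k$ have positive probability. If $\alpha$ is unique up to labelling, suitably labelled sample centroids $\alpha^{(n)}$ converge to it almost surely (Pollard (1981); Graf and Luschgy (2000), Section 4). In that case
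$$V_n-V=(P_n-P)f(\cdot,\alpha)-R_n,\qquad R_n=P_nf(\cdot,\alpha)-V_n\ge0. \tag{1.1}$$

For $p=1$, Romo (1992) obtained $n^{1-1/t}(V_n-V)\to0$ in probability under a moment of order $t\in[1,2)$. The first term in (1.1) obeys the Marcinkiewicz–Zygmund law, and a standard argument recalled below gives $R_n=o_P(n^{-1/2})$. (Romo's statement also includes $t=2$, but there the limit is a nondegenerate normal law.) Any refinement must therefore concern $R_n$, which is controlled by $\alpha^{(n)}-\alpha$.

Pollard (1982) for $p=2$, and Butler (1986) for $p=1$ on the line, proved asymptotic normality of $n^{1/2}(\alpha^{(n)}-\alpha)$ when the second order differential of $\Phi$ is positive definite. Related conditions give the fast rates of Antos, Györfi and György (2005) and Levrard (2013). The closest earlier work concerns singular differentials. Serinko and Babu (1992) found the rate $n^{-1/4}$ for the double exponential law on the line, and Radchenko (2008) analyzed a planar example with mixed rates. Rotational symmetry also produces degeneracy, but for $k\le d$ a rotation orbit has codimension at least $k(k+1)/2$. We know of no earlier result on the largest possible number of slow directions. The minimax bounds of Bartlett, Linder and Lugosi (1998) and Cao, Qi and Wang (2026) concern the excess risk for laws that may change with $n$.

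Call $P$ *admissible* if, in addition, $\alpha$ is unique and the density is bounded near each $\alpha_i$. A *slow limit law* of $P$ is a limit in distribution, along a subsequence, of
$$(\alpha^{(n)}-\alpha)/\delta_n,\qquad\text{where }\delta_n\to0\text{ and }n^{1/2}\delta_n\to\infty .$$
Under asymptotic normality, every slow limit law is concentrated at $0$. Let $r_p(k,d)$ be the smallest codimension of a $C^1$ submanifold of $\mathbb R^{kd}$ contained in the support of a slow limit law of an admissible $P$. Our main theorem gives
$$r_p(2,d)=d,\qquad r_p(k,d)=d+1\quad(3\le k\le d+1).$$
It also shows that, as $d\to\infty$,
$$r_p(k,d)/d\to1\quad\text{if and only if}\quad\log k=o(d).$$
Thus, even with nearly exponentially many centers, the slow fluctuations may avoid only about as many directions as a single center has coordinates.

We will use three facts from the theory of empirical processes. Let
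$$\nu_n=n^{1/2}(P_n-P),\qquad g_h=f(\cdot,\alpha+h)-f(\cdot,\alpha),\qquad \Delta(x)=\big(\nabla\phi(\alpha_i-x)1_{A_i}(x)\big)_{i\le k}.$$
By dominated convergence, $\Phi$ is differentiable wherever the centers are distinct, so $P\Delta=0$. Hence $Z_n=\nu_n\Delta$ converges in law to a centered Gaussian vector $Z$. Its covariance is block diagonal and, by absolute continuity, positive definite.

The map $h\mapsto g_h(x)$ has a square integrable local Lipschitz constant, because $2(p-1)\le p$. Therefore
$$E\sup_{\|h\|\le\delta}|\nu_ng_h|\le C\delta,\qquad0<\delta\le1, \tag{1.2}$$
$$\sup_{\|h\|\le K}\big|\delta_n^{-1}\nu_ng_{\delta_nh}-\langle Z_n,h\rangle\big|\to0\ \text{ in probability, for all }K<\infty,\ \delta_n\to0. \tag{1.3}$$
Moreover, if $\alpha$ is unique and $\Phi(\alpha+h)-V\ge c\|h\|^{2+\gamma}$ near $0$, then
$$\alpha^{(n)}-\alpha=O_P\big(n^{-1/(2+2\gamma)}\big). \tag{1.4}$$
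See van der Vaart (1998): the proof of Corollary 5.53, Lemma 19.31 and Theorem 5.52, respectively. Finally, note the identity
$$R_n+\big(\Phi(\alpha^{(n)})-V\big)=-n^{-1/2}\nu_ng_{\alpha^{(n)}-\alpha}. \tag{1.5}$$
Together with (1.2) and consistency, it gives $R_n=o_P(n^{-1/2})$.

We write $x^{\otimes2}=xx^\top$ and $A[h]=h^\top Ah$. The relation $A\succeq0$ means that $A$ is symmetric and positive semidefinite. For a matrix of distributions, it is required against every nonnegative test function.

## 2 Results

The main result is Theorem 1, at the end of this section. Its lower bound comes from the sign of a determinant (Proposition 2). Its examples come from placing mass along Voronoi faces (Proposition 3 and Lemma 3). We begin with the size of $R_n$.

**Lemma 1.** Let $\alpha_1,\dots,\alpha_k$ be distinct and let $\eta>0$ be small enough. If $\rho$ is a radial probability density vanishing for $\|x\|>\eta$, then $\alpha$ is the unique $k$-centroid of the measure with density $\sum_i\rho(x-\alpha_i)$.

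*Proof.* The cost of $\alpha$ is at most $k\eta^p$. So a minimizer $a$ satisfies $\|a_i-\alpha_i\|\le(k+1)\eta$ after relabelling, and $a_i$ serves the whole $i$-th summand. The function $b\mapsto\int\phi(x-b)\rho(x)\,dx$ is even and strictly convex (for $p=1$, because $d\ge2$). Its only minimizer is $0$. ∎

**Proposition 1.** Let $b_n\downarrow0$. In the space of probability densities on the unit ball, with the $L_1$ metric, there is a dense $G_\delta$ set on which $\alpha$ is unique and
$$\limsup_n\Pr\{R_n>b_nn^{-1/2}\}\ge1/3 .$$

*Proof.* The equation $P\Delta=0$ places all optimal centers in the open unit ball. By compactness, the set of $k$-centroids is upper semicontinuous in $P$.

We first show that laws with more than one $k$-centroid are dense. Suppose instead that uniqueness holds throughout a neighborhood of $P$. Mix $P$, with a small fixed weight $\theta$, with the uniform law on the part of the unit ball within distance $\eta$ of $x$. The centroid $a(x,\eta)$ of this mixture is close to $\alpha$, which fixes its labelling, and it is continuous in $x$.

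As $x$ moves along the segment from $\alpha_1$ to $\alpha_2$, there is a point at which $a_1(x,\eta)$ and another center are both nearest to $x$. Letting $\eta\to0$ along a subsequence gives a point $x$ and a minimizer $a$ of
$$(1-\theta)\Phi+\theta f(x,\cdot)$$
with the same tie. Move $a_1$ in the two directions $\pm(x-a_1)$. The directional derivatives of $\Phi$ sum to zero, while those of $f(x,\cdot)$ have a negative sum. This contradicts minimality.

Now put
$$\pi_n(P,a)=\Pr\{P_nf(\cdot,a)-V_n>b_nn^{-1/2}\},$$
a lower semicontinuous function of $(P,a)$. Let $G_j$ consist of the laws such that any two centroids are at Hausdorff distance less than $1/j$ and, for some $n\ge j$, every centroid $a$ satisfies $\pi_n(P,a)>1/3$. This set is open.

To prove that it is dense, take $P$ with centroids $\alpha$ and $\tilde\alpha$ that differ as sets. The variable $f(X,\alpha)-f(X,\tilde\alpha)$ has mean zero. It is nonzero almost everywhere on the cell of a center of $\alpha$ that is not in $\tilde\alpha$. The central limit theorem gives $\pi_n(P,\alpha)>1/3$ for some $n\ge j$. Adding a sufficiently small multiple of the measure in Lemma 1, and normalizing, makes $\alpha$ the unique centroid and preserves this inequality. Thus $G_j$ is dense, and Baire's theorem applies to $\bigcap_jG_j$. ∎

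We turn to the directions of convergence. Let
$$S_{ij}(a)=I-2\,\frac{(a_i-a_j)^{\otimes2}}{\|a_i-a_j\|^2}$$
be the reflection along $a_i-a_j$, and let $D_{ij}$ denote the $(i,j)$ block of the distributional Hessian $D^2$. The next lemma is a version of the second derivative formula of Pollard (1982) that needs no regularity along the Voronoi faces.

**Lemma 2.** Let $\alpha$ be a $k$-centroid of $P$, not necessarily unique, and suppose that the density is bounded near each $\alpha_i$. There are $c,C>0$ such that, near $\alpha$,
$$D^2\Phi\preceq CI,\qquad(D_{ij}\Phi)S_{ij}\succeq0\quad(i\ne j),\qquad D_{ii}\Phi+\sum_{j\ne i}(D_{ij}\Phi)S_{ij}\succeq cI. \tag{2.1}$$

*Proof.* Fix $x$ and work where the centers are distinct. Put $\phi_i(a)=\phi(a_i-x)$ and $u_i=\nabla\phi(a_i-x)$. Let $E_i$ be the set of $a$ for which $a_i$ is nearest to $x$. The gradient of $f(x,\cdot)$ has blocks $u_i1_{E_i}$. Since $d\ge2$, the weak derivative of $\nabla\phi$ is the locally integrable function
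$$\nabla^2\phi(y)=p\|y\|^{p-2}\big(I-(2-p)y^{\otimes2}/\|y\|^2\big)\succeq0 .$$
The sets $\{\phi_i=\phi_j\}$ are smooth hypersurfaces, and triple ties have codimension two. The Gauss–Green formula gives
$$D^2f(x,\cdot)=\operatorname{diag}\big(1_{E_i}\nabla^2\phi(a_i-x)\big)-\sum_{i<j}(\nabla\phi_i-\nabla\phi_j)^{\otimes2}\sigma_{ij},$$
where $\sigma_{ij}$ is surface measure on $\{\phi_i=\phi_j=f\}$ divided by $\|\nabla\phi_i-\nabla\phi_j\|$. On this surface $u_j=S_{ij}u_i$. Hence
$$(D_{ij}f)S_{ij}=u_i^{\otimes2}\sigma_{ij},\qquad D_{ii}f+\sum_{j\ne i}(D_{ij}f)S_{ij}=1_{E_i}\nabla^2\phi(a_i-x).$$

Apply these relations to a test function and integrate in $x$. It remains to bound
$$M_i(a)=\int_{\{x:\,a_i\text{ is nearest to }x\}}\nabla^2\phi(a_i-x)\,dP(x)$$
above and below. The bound $M_i(a)\preceq CI$ follows from local boundedness of the density. For the other, choose a compact set $E\subset\operatorname{int}A_i\setminus\{\alpha_i\}$ with $P(E)>0$. For $a$ near $\alpha$ we have $M_i(a)\succeq\int_E\nabla^2\phi(a_i-x)\,dP$. This last matrix is continuous in $a_i$, and it is positive definite at $\alpha_i$ because lines have probability zero. ∎

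**Proposition 2.** Under the assumptions of Lemma 2, let $\mathcal M$ be a $C^1$ submanifold of $\mathbb R^{kd}$ of codimension $r$. Suppose that one of the following holds:

(a) $\alpha$ is unique and $\mathcal M$ lies in the support of a slow limit law;

(b) $\alpha\in\mathcal M$ and every point of $\mathcal M$ is a $k$-centroid.

Then $r\ge d$ and $k\le2\binom rd$.

*Proof.* Let $\mathcal W$ be the set of continuous functions $W\ge0$ on $\mathbb R^{kd}$ that satisfy (2.1) with the constant matrices $S_{ij}=S_{ij}(\alpha)$. It is convex, and closed under translations, locally uniform limits and the rescalings $W\mapsto\delta^{-2}W(\delta\,\cdot)$.

If $W\ge0$, $D^2W\preceq CI$ and $W(h_0)=0$, then the only supergradient of $W$ at $h_0$ is zero, so
$$W(h)\le\tfrac C2\|h-h_0\|^2. \tag{2.2}$$
Since $\frac C2\|h\|^2-W$ is convex, any sequence of such functions vanishing at $0$ has a locally uniformly convergent subsequence. This applies, on expanding balls, to
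$$W_\delta(h)=\delta^{-2}\big(\Phi(\alpha+\delta h)-V\big),\qquad\delta\to0 .$$
Every limit $W$ belongs to $\mathcal W$, because $S_{ij}(\alpha+\delta h)\to S_{ij}(\alpha)$ locally uniformly with all derivatives.

In case (b), $W$ vanishes on the tangent space of $\mathcal M$ at $\alpha$. In case (a), put $H_n=(\alpha^{(n)}-\alpha)/\delta_n$ along the given subsequence. By tightness, (1.2) and (1.5),
$$W_{\delta_n}(H_n)=O_P\big(n^{-1/2}\delta_n^{-1}\big)=o_P(1).$$
So a limit $W$ vanishes on the support of the slow limit law, and in particular on $\mathcal M$. Rescaling $W$ about a point of $\mathcal M$ and taking another limit gives a function that vanishes on a tangent space. In both cases, some $W\in\mathcal W$ vanishes on a subspace $N$ of codimension $r$.

By (2.2), $W(h)\le\frac C2\operatorname{dist}(h,N)^2$. Average $W(h+y)$ over $\{y\in N:\|y\|\le L\}$ and let $L\to\infty$ along a subsequence. Since $W$ is bounded on each translate of $N$, the limit is invariant under translations by $N$. After mollification, we have a smooth $W\in\mathcal W$ with $(D^2W)N=0$.

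At a minimizer of $W+\varepsilon\|h\|^2$ we have $-2\varepsilon I\preceq D^2W\preceq CI$. Letting $\varepsilon\to0$ along a subsequence gives a matrix $\Gamma\succeq0$, of rank at most $r$, such that
$$\Gamma_{ij}S_{ij}\succeq0\quad(i\ne j),\qquad\Gamma_{ii}+\sum_{j\ne i}\Gamma_{ij}S_{ij}\succeq cI .$$

Write $\Gamma_{ij}=U_i^\top U_j$ with $r\times d$ matrices $U_i$. If $U_iv=0$, then $v^\top\Gamma_{ij}=0$ for every $j$, and the last inequality forces $v=0$. Thus $r\ge d$, and the vector $\omega_i\in\mathbb R^{\binom rd}$ of maximal minors of $U_i$ is nonzero. Since $\det S_{ij}=-1$, the Cauchy–Binet formula gives
$$\langle\omega_i,\omega_j\rangle=\det\Gamma_{ij}=-\det(\Gamma_{ij}S_{ij})\le0,\qquad i\ne j .$$
At most $2D$ nonzero vectors in $\mathbb R^D$ can have pairwise nonpositive inner products (Rankin (1955)). The result follows. ∎

For the examples, start from distinct points $\alpha_1,\dots,\alpha_k$. Call $i$ and $j$ *adjacent* if the face $F_{ij}=A_i\cap A_j$ has dimension $d-1$. This holds whenever some point has exactly $\alpha_i$ and $\alpha_j$ as its nearest centers.

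A *load* is a family of finite, compactly supported measures $\lambda_{ij}$ on $F_{ij}$, indexed by the adjacent pairs $i<j$. It is *regular* if each $\lambda_{ij}$ has a continuous density with compact support in the relative interior of $F_{ij}$. Define
$$\ell_{ij}(z,h)=\langle z-\alpha_i,h_i\rangle-\langle z-\alpha_j,h_j\rangle,\qquad B[h]=\sum_{i<j}\int\ell_{ij}(z,h)^2\,d\lambda_{ij}(z),\qquad\Gamma=I-B .$$

**Proposition 3.** Suppose that a load satisfies $\Gamma\succeq0$. Let $N=\ker\Gamma$ and $1/3<\beta<1/2$. There is a compactly supported admissible law with centroid $\alpha$ such that $n^\beta(\alpha^{(n)}-\alpha)$ converges in distribution to a law whose support is $N$. If $N\ne\{0\}$, then $n^{1/2+\beta}R_n$ converges in distribution to an almost surely positive variable. If the load is regular, the density can be chosen continuous.

*Proof.* Define $\gamma\in(0,1/2)$ by $\beta=1/(2+2\gamma)$, and put $\chi(s)=(1-|s|^\gamma)_+$. In Steps 1–3, constants do not depend on the small parameter $\varepsilon$.

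*Step 1: mass near the faces.* For each adjacent pair put
$$v_{ij}=\frac{\alpha_j-\alpha_i}{\|\alpha_j-\alpha_i\|^2},\qquad\kappa(z)=p\|z-\alpha_i\|^{p-2}.$$
Let $Q_{ij}$ be the uniform law on a closed $(d-1)$-ball in the relative interior of $F_{ij}$. Take the image of the measure
$$\kappa(z)^{-1}\,\lambda_{ij}(dz)\,Q_{ij}(du)\,\chi(s/\varepsilon)\,ds$$
under the map
$$x=z+|s|^{1/2}(u-z)+sv_{ij}. \tag{2.3}$$
Let $\mu_\varepsilon$ be the sum of these images. It is absolutely continuous and has mass $O(\varepsilon)$. For a regular load, omit the middle term in (2.3); then $\mu_\varepsilon$ has a continuous density.

For $x\in A_l$, let
$$G(x,h)=\phi(x-\alpha_l-h_l)-f(x,\alpha+h)$$
be the gain from reassigning $x$. We estimate it at the point (2.3).

For $l\ne i,j$, the affine function $\|\cdot-\alpha_l\|^2-\|\cdot-\alpha_i\|^2$ is nonnegative on $F_{ij}$ and positive on its relative interior. Its value at $x$ is therefore at least $c|s|^{1/2}$, for small $\varepsilon$. Consequently, if $|s|\ge C_1\|h\|^2$, only the centers $i$ and $j$ of $\alpha+h$ can be nearest to $x$. Also,
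$$\|x-\alpha_i-h_i\|^2-\|x-\alpha_j-h_j\|^2=2\big(s-\ell_{ij}(z,h)\big)+O\big(|s|^{1/2}\|h\|+\|h\|^2\big).$$
The point $x$ lies in $A_j$ if $s>0$, and in $A_i$ if $s<0$. Compare $G(x,h)$ with
$$\kappa(z)\big(\operatorname{sgn}(s)\,\ell_{ij}(z,h)-|s|\big)_+ .$$
Both vanish for $|s|\ge C_2\|h\|$. For $C_1\|h\|^2\le|s|\le C_2\|h\|$, the mean value theorem shows that they differ by $O(\|h\|^{3/2})$. For $|s|<C_1\|h\|^2$, both are $O(\|h\|)$. Integrating, we obtain
$$\int G(x,h)\,d\mu_\varepsilon=\tfrac12B[h]-\sum_{i<j}\int\psi_\varepsilon\big(\ell_{ij}(z,h)\big)\,d\lambda_{ij}+O(\|h\|^{5/2}), \tag{2.4}$$
where
$$\psi_\varepsilon(t)=\int_0^{|t|}(|t|-s)\min\{1,(s/\varepsilon)^\gamma\}\,ds .$$
For $|t|,\varepsilon\le1$ we have $\psi_\varepsilon(t)\ge|t|^{2+\gamma}/4$. For $|t|\le\varepsilon$, $\psi_\varepsilon(t)$ is a positive multiple of $|t|^{2+\gamma}$.

*Step 2: mass around the centers.* Let $\rho$ be continuous and radial, positive on $\{\eta/2<\|x\|<\eta\}$ and zero elsewhere, with $\eta$ small and fixed. Scale it so that $\int\nabla^2\phi\,\rho\,dx=I$.

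Put $T=(\nabla\phi,\nabla^2\phi)$, and let $L$ be the linear span of the values of $T$ on $\mathbb R^d\setminus\{0\}$. By analyticity, the values on the annulus already span $L$. So the map $b\mapsto\int\langle b,T\rangle T\rho\,dx$ is invertible on $L$.

The vector $\int_{A_i}T(x-\alpha_i)\,d\mu_\varepsilon$ belongs to $L$ and is $O(\varepsilon)$. We can therefore choose $b_i\in L$, of size $O(\varepsilon)$, so that
$$\mu=\mu_\varepsilon+\sum_i\big(1+\langle b_i,T(x-\alpha_i)\rangle\big)\rho(x-\alpha_i)\,dx$$
satisfies $\int_{A_i}T(x-\alpha_i)\,d\mu=(0,I)$ for every $i$. For small $\varepsilon$, $\mu$ is a positive measure, and it vanishes within distance $\eta/2$ of the centers. Taylor's formula gives
$$\sum_i\int_{A_i}\big(\phi(x-\alpha_i-h_i)-\phi(x-\alpha_i)\big)\,d\mu=\tfrac12\|h\|^2+O(\|h\|^3).$$
On the annuli, $G(\cdot,h)=0$ for small $h$. Subtracting (2.4), we get
$$\int g_h\,d\mu=\tfrac12\Gamma[h]+\sum_{i<j}\int\psi_\varepsilon(\ell_{ij})\,d\lambda_{ij}+O(\|h\|^{5/2}). \tag{2.5}$$

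*Step 3: uniqueness.* By Jensen's inequality, the sum in (2.5) is at least $cB[h]^{1+\gamma/2}$. Since $\Gamma[h]+B[h]=\|h\|^2$ and $\gamma<1/2$, it follows that
$$\int g_h\,d\mu\ge c\|h\|^{2+\gamma},\qquad\|h\|\le r_0, \tag{2.6}$$
with $r_0$ independent of $\varepsilon$.

As $\varepsilon\to0$, the measure $\mu$ converges in total variation to a multiple of the measure in Lemma 1. Its support, and hence its optimal centers, stay in a fixed ball. So, for small $\varepsilon$, every centroid of $\mu$ is within $r_0$ of $\alpha$ after relabelling, and equals $\alpha$ by (2.6).

Fix such an $\varepsilon$ and normalize $\mu$ to a probability $P$. This law is admissible, and its density is continuous in the regular case. For some $c_1,c_2>0$,
$$\Phi(\alpha+h)-V=c_1\Gamma[h]+\Psi(h)+O(\|h\|^{5/2}),\qquad\Psi(h)=c_2\sum_{i<j}\int|\ell_{ij}(z,h)|^{2+\gamma}\,d\lambda_{ij}. \tag{2.7}$$

*Step 4: the limit law.* Let $\delta_n=n^{-\beta}$, so that $\delta_n^{1+\gamma}=n^{-1/2}$. By (1.4), the sequence $H_n=(\alpha^{(n)}-\alpha)/\delta_n$ is tight. By (1.3) and (2.7), the function that $H_n$ minimizes is, uniformly on bounded sets,
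$$\delta_n^{-2-\gamma}P_ng_{\delta_nh}=c_1\delta_n^{-\gamma}\Gamma[h]+\Psi(h)+\langle Z_n,h\rangle+o_P(1). \tag{2.8}$$
Comparison with $h=0$ gives $\operatorname{dist}(H_n,N)\to0$ in probability.

On $N$ we have $B[h]=\|h\|^2$. Hence $\Psi|_N$ is $C^1$, strictly convex and superlinear, and its gradient is a homeomorphism of $N$. Let $\Pi_N$ be the orthogonal projection onto $N$. The unique minimizer over $N$ of $\Psi+\langle z,\cdot\rangle$ is
$$H(z)=(\nabla\Psi|_N)^{-1}(-\Pi_Nz).$$
Comparing (2.8) at $H_n$ and at $H(Z_n)$ gives
$$\Psi(H_n)+\langle Z_n,H_n\rangle+o_P(1)\le-\delta_n^{-2-\gamma}R_n\le\min_N\big(\Psi+\langle Z_n,\cdot\rangle\big)+o_P(1).$$
Thus every subsequential limit of $(H_n,Z_n)$ has the law of $(H(Z),Z)$, and
$$n^{1/2+\beta}R_n\to-\min_N\big(\Psi+\langle Z,\cdot\rangle\big)\quad\text{in distribution.}$$
Since $Z$ is nondegenerate, $H(Z)$ has support $N$. The last limit is positive whenever $\Pi_NZ\ne0$. ∎

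It remains to find loads for which $\Gamma$ has small rank.

**Lemma 3.** There are $k$ points in $\mathbb R^d$ and a load with $\Gamma\succeq0$ and $\operatorname{rank}\Gamma\le r$ in each of the following cases:

(i) $k=2$ and $r=d$;

(ii) $3\le k\le d+1$ and $r=d+1$;

(iii) $3\le k\le e^{d/11}$ and $r=d+\lceil11\log k\rceil$;

(iv) $d\ge C_0\log k$ and $r=d+C_0\log^2k$, with a regular load.

Here $C_0$ is an absolute constant.

*Proof.* We use two general constructions.

*Raising the dimension.* Take a load in $\mathbb R^q$, $q<d$, in which every pair is adjacent and has mass $|\lambda_{ij}|>0$. Multiply $\lambda_{ij}$ by a centered probability on $\mathbb R^{d-q}$ with a continuous, compactly supported density and covariance $(k|\lambda_{ij}|)^{-1}I$. Writing $h_i''$ for the new coordinates, $B$ increases by
$$\frac1k\sum_{i<j}\|h_i''-h_j''\|^2=\sum_i\|h_i''\|^2-\frac1k\Big\|\sum_ih_i''\Big\|^2 .$$
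So $\Gamma$ remains positive semidefinite and its rank increases by $d-q$. Regularity is preserved.

*Loads carried by few points.* Suppose that all pairs are adjacent. Given points $z_1,\dots,z_m$, let $J_s$ index the centers nearest to $z_s$. Take weights $w_{is}\ge0$ that vanish for $i\notin J_s$. Put $w_s=\sum_iw_{is}$, and discard the points with $w_s=0$.

Give $\lambda_{ij}$ the mass $w_{is}w_{js}/w_s$ at $z_s$. With $\xi_{is}=\langle z_s-\alpha_i,h_i\rangle$, we have
$$B[h]=\sum_{i,s}w_{is}\xi_{is}^2-\sum_{s}\frac1{w_s}\Big(\sum_iw_{is}\xi_{is}\Big)^2. \tag{2.9}$$
If $\sum_sw_{is}(z_s-\alpha_i)^{\otimes2}=I$ for every $i$, then $\Gamma$ is a sum of at most $m$ squares. Such weights exist whenever, for each $i$, the vectors $\{z_s-\alpha_i:i\in J_s\}$ form an orthogonal basis.

(i) Take $q=1$, the centers $\pm1$ and the single point $z_1=0$, and raise the dimension.

(ii) Let $q=k-1$, and let the $\alpha_i\in\mathbb R^q$ be unit vectors with mutual inner products $-1/q$. The point $\alpha_i+\alpha_j$ shows that $i$ and $j$ are adjacent. Put $z_s=-t\alpha_s$, where $t=\sqrt k-1$. Then $J_s=\{i:i\ne s\}$, and for distinct $i,s,s'$,
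$$\langle z_s-\alpha_i,z_{s'}-\alpha_i\rangle=1-\frac{2t+t^2}{q}=0 .$$
Every pair lies in some $J_s$. The rank is at most $q+1$, and at most $d+1$ after raising the dimension.

(iii) We use the random acute sets of Erdős and Füredi (1983). Let $q=\lceil11\log k\rceil$. Since $k^3(3/4)^q<1$, a random choice gives $\alpha_1,\dots,\alpha_k\in\{\pm1\}^q$ such that, for all distinct $i,j,l$, some coordinate satisfies $\alpha_{is}=\alpha_{js}\ne\alpha_{ls}$. Then $\alpha_i$ and $\alpha_j$ are the only centers nearest to $\alpha_i+\alpha_j$, so all pairs are adjacent.

Use the points $\frac q2\alpha_{is}e_s$, of which at most $2q$ are distinct. The centers nearest to such a point are those with the same sign in coordinate $s$. So every pair shares one of these points. The vectors
$$y_{is}=\tfrac q2\alpha_{is}e_s-\alpha_i\qquad\text{satisfy}\qquad\langle y_{is},y_{is'}\rangle=\tfrac{q^2}4\,1_{\{s=s'\}}. \tag{2.10}$$
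The rank is therefore at most $2q$, and at most $d+q$ after raising the dimension.

(iv) Let $\theta=10^{-3}$. By Hoeffding's inequality, for some $q\ge2$ of order $\log k$ there are $\alpha_i\in\{\pm1\}^q$ whose inner products $t_{ij}$ satisfy $|t_{ij}|\le\theta q$ for $i\ne j$. Again $\alpha_i+\alpha_j$ shows that all pairs are adjacent.

On $F_{ij}$ we have $\ell_{ij}(z,h)=\langle z-\alpha_i,h_i-S_{ij}h_j\rangle$. Hence $B$ depends on the load only through the matrices
$$C_{ij}=\int(z-\alpha_i)^{\otimes2}\,d\lambda_{ij},$$
and its off-diagonal blocks are $-C_{ij}S_{ij}$. The possible matrices $C_{ij}$ form a convex cone $\mathcal K_{ij}$. Those arising from regular loads form a dense convex subset, which therefore contains the interior of $\mathcal K_{ij}$. It suffices to make every $C_{ij}$ interior.

This happens when the support of $\lambda_{ij}$ has nonempty interior in the bisector. Otherwise a supporting hyperplane would give a nonzero quadratic form, nonnegative on $F_{ij}-\alpha_i$, with integral zero. It would vanish on an open piece of an affine hyperplane that misses $0$, which is impossible by homogeneity.

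For all $i,j$, define
$$\tilde\Gamma_{ij}=(t_{ij}+2\theta q)I+\alpha_j\alpha_i^\top+\alpha_i\alpha_j^\top .$$
Then, with $\|\cdot\|_F$ the Frobenius norm,
$$\tilde\Gamma[h]=\tfrac12\Big\|\sum_i(\alpha_ih_i^\top+h_i\alpha_i^\top)\Big\|_F^2+2\theta q\Big\|\sum_ih_i\Big\|^2+\Big(\sum_i\langle\alpha_i,h_i\rangle\Big)^2 .$$
So $\tilde\Gamma\succeq0$, and its rank is $O(q^2)$. We now realize its off-diagonal blocks by a load.

Fix $i<j$. Put $m=(\alpha_i+\alpha_j)/2$, $v=(\alpha_j-\alpha_i)/2$ and $\tau=t_{ij}+2\theta q\in[\theta q,3\theta q]$. Let $\Pi$ be the projection onto the bisector $v^\perp$. Since $S_{ij}$ exchanges $\alpha_i$ and $\alpha_j$,
$$\tilde\Gamma_{ij}S_{ij}=\tau\Pi+2m^{\otimes2}+wv^{\otimes2},\qquad w=2-\tau/\|v\|^2>0. \tag{2.11}$$

Let $U$ be a symmetric random vector with $\|U\|_1\le2$ and covariance $I/q$, whose support has nonempty interior. A mixture of the uniform laws on $\{\pm2e_s\}$ and on a small ball will do. Let $\xi\ge0$ be bounded and independent of $U$, with mean $1$ and variance $2/w$. Define $\tilde\lambda_{ij}$ as $w$ times the law of
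$$\xi(m+\zeta),\qquad\zeta=\sqrt{q\tau/(w+2)}\;\Pi U .$$
Since $z-\alpha_i=(z-m)+v$, its moment matrix is (2.11).

The face $F_{ij}$ is the cone $\{z\in v^\perp:\langle z,m-\alpha_l\rangle\ge0\text{ for }l\ne i,j\}$. For such $l$ we have $\|\Pi(m-\alpha_l)\|_\infty\le3$, and so
$$|\langle\zeta,m-\alpha_l\rangle|\le6q\sqrt{3\theta/2}<\frac q4<\frac{(1-3\theta)q}2\le\langle m,m-\alpha_l\rangle .$$
Thus $\tilde\lambda_{ij}$ is carried by $F_{ij}$, and its support has nonempty relative interior. If $\tilde B$ is the form of this load, then $\tilde B+\tilde\Gamma$ is block diagonal. Call its blocks $\tilde M_i$.

To correct the diagonal, apply (2.9) to the $O(q^2)$ points
$$\pm\tfrac q2e_s,\qquad\tfrac q4(\pm e_s\pm e_{s'})\quad(s<s'),\qquad\pm qe_s .$$
The center $\alpha_i$ is among the nearest centers of each point whose signs agree with its own. The vectors from $\alpha_i$ to those points are
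$$y_{is},\qquad\tfrac12(y_{is}+y_{is'}),\qquad2\Big(y_{is}-\tfrac1q\sum_{s'}y_{is'}\Big).$$
In the orthonormal basis obtained from (2.10), they are multiples of $e_s$, $e_s+e_{s'}$ and $e_s-\mathbf1/q$. Now
$$I=\tfrac13\sum_s(e_s-\mathbf1/q)^{\otimes2}+\Big(\tfrac23I+\tfrac1{3q}\mathbf1^{\otimes2}\Big).$$
The last matrix has positive entries and is strictly diagonally dominant. Every nearby symmetric matrix is therefore a nonnegative combination of the $e_s^{\otimes2}$ and $(e_s+e_{s'})^{\otimes2}$. Hence, for small $\varepsilon>0$, we can choose the weights so that
$$\sum_sw_{is}(z_s-\alpha_i)^{\otimes2}=I-\varepsilon\tilde M_i\qquad\text{for every }i .$$

Add $\varepsilon\tilde\lambda$ to the resulting load. By (2.9), $\Gamma$ equals $\varepsilon\tilde\Gamma$ plus a sum of $O(q^2)$ squares. Every $C_{ij}$ is now interior, so a regular load gives the same $\Gamma$. Raising the dimension completes the proof. ∎

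**Theorem 1.** Let $k,d\ge2$ and $1\le p\le2$.

(a) We always have $r_p(k,d)\ge d$ and $k\le2\binom{r_p(k,d)}d$.

(b) Let $1/3<\beta<1/2$. In each case of Lemma 3, there is a compactly supported admissible law for which $n^\beta(\alpha^{(n)}-\alpha)$ converges in distribution, and the support of the limit is a subspace $N$ of codimension at most $r$. In case (iv), the density is continuous. If $N\ne\{0\}$, as always holds in cases (i)–(iii), then $n^{1/2+\beta}R_n$ has an almost surely positive limit in distribution.

(c) We have $r_p(2,d)=d$, and $r_p(k,d)=d+1$ for $3\le k\le d+1$. If $d\to\infty$ and $k=k(d)$, then $r_p(k,d)/d\to1$ if and only if $\log k=o(d)$.

*Proof.* Part (a) is Proposition 2. Part (b) follows from Proposition 3 and Lemma 3.

For (c), part (a) shows that $r_p(k,d)=d$ forces $k\le2$. With cases (i) and (ii), this gives the exact values. If $\log k=o(d)$, cases (i) and (iii) give $r_p(k,d)=d+o(d)$. Conversely, if $r_p(k,d)=(1+\varepsilon)d$ with $\varepsilon>0$, then (a) gives
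$$\log(k/2)\le\varepsilon d\,\log\frac{e(1+\varepsilon)}{\varepsilon},$$
and the right side is $o(d)$ when $\varepsilon\to0$. ∎

The theorem leaves two gaps. For $d+1<k\le e^{d/11}$, it places $r_p(k,d)-d$ between $\log(k/2)/\log(d+1)$ and $\lceil11\log k\rceil$ without determining it. We also do not know whether the square of the logarithm is needed for continuous densities.
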